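# Polynomial-size HénonNets for non-separable Hamiltonian systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** HénonNets are explicit and exactly symplectic, but their universal approximation theorems do not say how large they must be. We determine this size up to a polynomial, uniformly in the dimension. The smallest HénonNet that approximates a step-size-dependent symplectic map in the $C^1$ norm is polynomially equivalent in size to the smallest Boolean circuit that evaluates its generating function. Neither separability nor an enlarged phase space is needed. In particular, for analytic Hamiltonians that can be evaluated efficiently, the number of layers is polynomial in the dimension, the time horizon and $\log(1/\varepsilon)$. We also show that the generating function cannot be replaced by the map itself in this equivalence, unless $\#\mathrm P$ has polynomial-size circuits.

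## 1 Introduction

There are two main ways to learn a Hamiltonian system while preserving its symplectic structure. One is to learn a scalar function, namely the Hamiltonian [3] or a generating function [4]. Any neural network can be used for this, but for non-separable systems the usual time steps are implicit or double the phase space [12]. The other is to compose explicit symplectic layers, as in SympNets [5] and HénonNets [6]. These networks are invertible, have no spare coordinates, and apply each nonlinearity to only half of the variables. We ask how much these restrictions cost.

The qualitative theory is well developed. Compositions of shears are dense among Hamiltonian maps [7, 8]. Janik and Benner [1, 2] proved that their time-adaptive networks are universal for separable Hamiltonians, and asked how to treat non-separable ones. Universality in that case holds for flows of ridge functions [9], which build on [10], and for shears that take time as an input [11]. These results give no size bounds. For lattices, splitting errors uniform in the number of sites are proved in [13], conditional on the accuracy of local networks. In the experiments of [14], shear networks lose to other layers by orders of magnitude on some non-separable systems. To our knowledge, it was open whether shear networks can need exponentially more parameters than an implicit model.

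We show that they cannot.

- **Theorem 1.** The size of a HénonNet is polynomially equivalent to the circuit complexity of the generating function.
- **Theorem 2.** Polynomial approximation bounds for a Hamiltonian transfer to HénonNets for its flow. For analytic Hamiltonians, the dependence on $\varepsilon$ can be polylogarithmic.
- **Theorem 3.** Efficient evaluation of the flow alone is not sufficient, unless $\#\mathrm P\subseteq\mathrm{FP}/\mathrm{poly}$.

The main obstacle is continuity. A continuous network can run a circuit only on separated cells, and it behaves wildly between them. We cancel this behavior exactly, by conjugating a fixed map supported inside the cells. The resulting maps then correct the error on finer and finer grids. Repeated correction by commutators comes from the Solovay–Kitaev theorem [15]. We also borrow random sampling [16], the storage of bits in one real number [17], and uncomputation [18].

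Section 2 defines the networks. Sections 3.1 to 3.3 develop the construction, Section 3.4 proves the approximation theorems, and Section 3.5 proves the limitation. Section 4 gives examples.

### 1.1 Notation

We write $z=(p,q)\in\mathbb R^{2d}$, $z_i=(p_i,q_i)$ and $y=(h,z)\in\mathbb R^n$, where $h$ is the step size and $n=2d+1$. Let $W_R=[-R,R]^n$. Norms are Euclidean or the induced operator norms, and $\|f\|_r=\max_{j\le r}\sup|D^jf|$. Throughout, $0<\varepsilon<1/2$.

The letter $C$ denotes a sufficiently large absolute constant, and $\operatorname{poly}(a,b,\dots)$ denotes a bound $(2+a+b+\cdots)^C$. **No exponent depends on the dimension.**

For a function $f$ on a cube, $\operatorname{circ}(f,\varepsilon)$ is the least size of a Boolean circuit that outputs $f(y)$ with error at most $\varepsilon$, given a fixed number of leading binary digits of each coordinate of $y$. Input and output bits count toward the size.

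Suppose an ordinary ReLU or $\tanh$ network with $K$ parameters, each bounded by $2^K$, approximates a $2^K$-Lipschitz function $f$ within $\varepsilon$ on $W_R$. Fixed-point arithmetic then gives
$$\operatorname{circ}(f,2\varepsilon)\le\operatorname{poly}(d,K,\log(R/\varepsilon)).\tag{1}$$

### 1.2 Hamiltonian systems and actions

Hamilton's equations are $\dot z=J^{-1}\nabla H(z)$, with $J(p,q)=(q,-p)$. Put $\omega(u,w)=(Ju)^Tw$.

For bookkeeping, we treat $h$ as a momentum with conjugate position $e$, and write $x=(h,p,e,q)$. The networks never use $e$. Subsets of $\mathbb R^n$ are identified with their products with the $e$-axis.

An *extended map* is a symplectic map $F=\mathrm{id}+\xi$ whose displacement $\xi$ depends only on $y$ and has zero $h$-component. An example is the time-one flow $\varphi[H]$ of a function $H(y)$. Symplecticity says that the right side of
$$dS=\omega(\xi,\,dx+\tfrac12d\xi),\qquad\text{equivalently}\qquad\nabla S=J\xi+\tfrac12D\xi^TJ\xi,\tag{2}$$
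is closed. This defines the *action* $S(y)$ up to a constant. Differentiation verifies that $F_2\circ F_1$ has
$$\xi=\xi_1+\xi_2\circ F_1,\qquad S=S_1+S_2\circ F_1+\tfrac12\omega(\xi_1,\xi_2\circ F_1),\tag{3}$$
and that $\varphi[H]$ has
$$S(x)=H(x)+\tfrac12\int_0^1\omega(x(t)-x,\dot x(t))\,dt.\tag{4}$$

A *generating function* $G(h,z)$ with $|D_z^2G|\le1/2$ defines symplectic maps $Z=\Phi_G(h,z)$ by
$$Z=z+J^{-1}\nabla_zG\big(h,\tfrac12(z+Z)\big).\tag{5}$$
The same equation in the variable $x$ defines an extended map with action $G(h,(z+Z)/2)$. The choice $G=hH$ gives the implicit midpoint rule.

## 2 HénonNets

### 2.1 The step size as an input

In [1], the potentials are multiplied by $h$. Every layer is then the identity at $h=0$, which forces the generator of the network to be separable. We keep the layers of [1, 6], but feed $h$ into the potential, as is done for shears in [11].

**Definition 1.** For $V(h,p)=c\tanh(w^Tp+uh+b)$ and $\eta=(\eta^p,\eta^q)\in\mathbb R^{2d}$, let
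$$\mathcal H_{V,\eta}(h;p,q)=\big(\nabla_pV(h,p)-q+\eta^p,\;p+\eta^q\big).$$
A *layer* is the fourth iterate of $\mathcal H_{V,\eta}(h;\cdot)$. A *HénonNet of size $K$* is a composition of at most $K$ layers whose parameters are bounded by $2^K$.

Such a network has at most $(3d+3)K$ parameters and is exactly symplectic for every $h$.

### 2.2 Words of elementary shears

An *elementary shear* is a map
$$\varphi[c\tanh\ell](x)=x+c\tanh'(\ell(y))\,J^{-1}\nabla\ell,$$
where $\ell$ is an affine function of $y$. A *word of size $K$* is a composition of at most $K$ elementary shears with coefficients bounded by $2^K$.

**Lemma 1.** Let $m\ge K+n$. The $z$-component of a word of size $K$ is approximated within $2^{-m}$ in $C^1(W_{2^m})$ by a HénonNet of size $\operatorname{poly}(m)$.

*Proof.* By the chain rule, it suffices to approximate one elementary shear within $2^{-\operatorname{poly}(m)}$ on a cube of radius $2^{\operatorname{poly}(m)}$. Shears for which $\nabla_z\ell$ is negligible at this precision are omitted.

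We use the shift argument of [7, 1]. Take $\eta=(3Lw,Lw)$. For $V=0$, the Hénon map is a quarter turn, and the orbit of the origin has $p$-components $0,3Lw,2Lw,-Lw$. The derivatives of $\tanh$ decay exponentially. Hence, for $L=2^{\operatorname{poly}(m)}$, only the first of the four maps feels $V$, and the layer approximates $q\mapsto q-\nabla V(h,p)$. With $V(h,p+Lw)$ in place of $V$, only the last map feels it, and we get $p\mapsto p+\nabla V(h,q)$. This covers the cases in which $\ell$ omits $q$ or omits $p$.

Now let $\ell=w^Tp+w'^Tq+uh+b$, say with $|w|\ge|w'|$. There is a symmetric matrix $\Gamma$ of rank at most two and norm at most three with $\Gamma w=w'$. Conjugation by $p\mapsto p+\Gamma q$ reduces to the previous case. This linear shear is approximated by four shears of the previous kind, because
$$\delta^{-2}\big(\tanh(1+\delta s)+\tanh(1-\delta s)-2\tanh1\big)=\tanh''(1)s^2+O(\delta^2s^4),\tag{6}$$
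with the corresponding estimates for derivatives. ∎

**Lemma 2.** Let $F$ be an extended map on $W_R$ with $\|\xi\|_1\le N$. Suppose a word of size $K$ approximates $F$ within $\varepsilon$ in $C^1(W_R)$. Then circuits of size $\operatorname{poly}(d,K,\log(R/\varepsilon))$ compute $\xi(y)$ and $S(y)-S(y')$ with error $\operatorname{poly}(d,N,R)\,\varepsilon$.

The same holds for a HénonNet, if we restrict to $z$-components and to points $y,y'$ with the same $h$.

*Proof.* By (4), the action of an elementary shear is its Hamiltonian. An affine symplectic map has a polynomial action of degree at most two. So (3) gives the action of a word or network explicitly, and polynomially many digits suffice to evaluate it. By (2), its gradient differs from $\nabla S$ by at most $\operatorname{poly}(N)\varepsilon$. ∎

## 3 Theory of HénonNets

### 3.1 Realizable maps

**Definition 2.** A globally defined extended map $F$ is *realizable at cost $K\ge n$* if:

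- $|\xi(0)|$, $\sup|DF|$ and $\sup|D^2F|$ are at most $2^{\operatorname{poly}(K)}$;
- for every $m\ge K$, some word of size $\operatorname{poly}(m)$ approximates $F$ within $2^{-m}$ in $C^1(W_{2^m})$.

This notion is applied to families of maps, with absolute exponents. The following rules will be nested only a bounded number of times.

- **(R1)** A composition of $\operatorname{poly}(K)$ realizable maps is realizable. Indeed, errors and radii grow by at most $2^{\operatorname{poly}(K)}$.
- **(R2)** Realizability is preserved by affine changes of coordinates that preserve the class of extended maps and multiply $\omega$ by a constant, provided the change and its inverse have coefficients at most $2^{\operatorname{poly}(K)}$. Such changes take elementary shears to elementary shears.
- **(R3)** If $F$ satisfies the first condition, and for every $m$ lies within $2^{-m}$ in $C^1(W_{2^m})$ of a map realizable at cost $\operatorname{poly}(m)$, then $F$ is realizable.

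Call $f:\mathbb R\to\mathbb R$ a *profile* if $f(0),f',f'',f'''$ are bounded by $2^{\operatorname{poly}(K)}$ and the shear $p_1\mapsto p_1+f(q_1)$ is realizable. Sums and affine rescalings of profiles are profiles. If $\rho'$ is a profile, then (R2) shows that $\varphi[c\rho(\ell)]$ is realizable for every affine $\ell$ with $|\nabla_z\ell|\ge2^{-\operatorname{poly}(K)}$. In these statements all coefficients are at most $2^{\operatorname{poly}(K)}$.

All *cut-offs* below are pieced together from affine functions, the step function
$$\frac{\exp(-1/s)}{\exp(-1/s)+\exp(-1/(1-s))},\qquad0<s<1,$$
and its derivative, with transitions of width at least $1/\operatorname{poly}(d)$. They satisfy the Gevrey bounds $|f^{(j)}|\le\operatorname{poly}(d)^{j+1}(j!)^2$, and circuits of size $\operatorname{poly}(d,m)$ evaluate them to $m$ digits. If a cut-off has period at most $\operatorname{poly}(d)$, integration by parts shows that $\operatorname{poly}(d,m)$ Fourier terms approximate it within $2^{-m}$ in $C^3$.

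**Lemma 3.**

1. Affine functions and $\tanh^2$ are profiles.
2. If $f_1,\dots,f_k$ are profiles, $k\le\operatorname{poly}(K)$ and $f=f_k\circ\dots\circ f_1$, then $\varphi[\pm f(q_1)]$ is realizable.
3. The cosine is a profile, and so is every periodic cut-off with period at most $\operatorname{poly}(d)$.

*Proof.* For 1, use $\delta^{-1}\tanh(\delta s)\to s$, formula (6), and $\tanh^2=1-\tanh'$.

For 2, apply the shears
$$p_1\mapsto p_1+\delta^{-j}f_j(\delta^{j-1}q_1)\quad(j\text{ odd}),\qquad q_1\mapsto q_1+\delta^{-j}f_j(\delta^{j-1}p_1)\quad(j\text{ even})$$
for $j=1,\dots,k$, and call their composition $g$. The coordinate changed in step $j$ equals $\delta^{-j}u_j$, where
$$u_0=q_1,\qquad u_1=f_1(q_1)+\delta p_1,\qquad u_j=f_j(u_{j-1})+\delta^2u_{j-2}.$$
So $u_k$ is a linear function composed with $g$, and $\varphi[\pm u_k]$ is a translation conjugated by $g$. It is therefore realizable at cost $\operatorname{poly}(K,\log(1/\delta))$.

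On a cube of radius $2^{\operatorname{poly}(m)}$, induction gives $\|u_k-f(q_1)\|_2\le\delta2^{\operatorname{poly}(m)}$. Along the flow of $u_k$, the variable $q_1$ thus moves by at most this amount. The variational equation is an equally small perturbation of a strictly triangular one, whose fundamental matrices are bounded by $2^{\operatorname{poly}(K)}$. Hence the two flows differ by at most $\delta2^{\operatorname{poly}(m)}$ in $C^1(W_{2^m})$. Now apply (R3).

For 3, the profile $T_L(s)=2L^2\tanh^2(s/L)-1$ differs from $2s^2-1$ by $O(L^{-2})$ in $C^3[-2,2]$. For $k\ge2$, the $k$-th iterate of $2s^2-1$ is $\cos(2^k\arcsin s)$. So $T_L^{\circ k}(2^{-k}s)$ approximates $\cos s$ within $2^{-m}$ in $C^2[-2^m,2^m]$, for suitable $k,\log L\le\operatorname{poly}(m)$. Part 2 and (R3) give the claim for the cosine. Fourier truncation gives the rest. ∎

### 3.2 Maps supported in cells

Let $\gamma$ be a power of two comparable to $1/(Cd^2)$. The *cells* are
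$$Q_k=k+[-\tfrac12+\gamma,\tfrac12-\gamma]^n,\qquad k\in\mathbb Z^n.$$
We need a bump function that fills a fixed fraction of a cell in every dimension and is built from functions with explicit flows.

Put $f(Q)=\int_0^Q2\sqrt{1/\pi-s^2}\,ds$. The odd map
$$\Pi(P,Q)=(P/f'(Q),f(Q))$$
takes the open disc of area one onto $(-\frac12,\frac12)^2$ and preserves $p\,dq$. Let $v\circ\Pi$ be a cut-off of $\pi(P^2+Q^2)$ that rises from $0$ at $1-\frac1{2d}$ to $1$ at $1-\frac1{4d}$. Extend $v$ periodically to $\mathbb R^2$. Then $v$ is even, vanishes on a fraction $1-\frac1{2d}$ of each unit square, and equals one within $2\gamma$ of the edges. Its derivatives of any fixed order are at most $\operatorname{poly}(d)$, since $f'\ge1/\operatorname{poly}(d)$ wherever $v<1$.

Choose two more cut-offs:

- $a\ge0$ is even and 1-periodic, has mean one, and is supported within $1/8$ of $\mathbb Z$.
- $\Theta$ takes values in $[0,1]$, is supported in $[-\frac12,\frac12]$, and has $\Theta(0)=1$.

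Let $A(0)=0$ and $A'(s)=(-1)^{\operatorname{round}(s)}a(s)$, so that $A(s+1)=-A(s)$. Define
$$Y=\sum_{i=2}^dv(z_i),\qquad\Xi=\kappa\,a(h)A(p_1)\Theta(Y),\qquad\chi=\kappa\,a(h)a(p_1)a(q_1)\Theta(Y)\,\mathbf 1_{Q_0},$$
where $\kappa$ is chosen so that $\int\chi=1$. We have $\kappa\le(1-\frac1{2d})^{1-d}\le2$. Thus $\chi$ is smooth, even and nonnegative, with $\|\chi\|_4\le\operatorname{poly}(d)$.

For $0<\tau\le(2d)^{-C}$, let $\alpha$ be the shear $p_1\mapsto p_1+\tau a(q_1)$, and set
$$X=\varphi[\tau\Xi],\qquad B=X^{-1}\alpha^{-1}X\alpha.$$
In this subsection and the next, $O(\cdot)$ hides factors $\operatorname{poly}(d)$.

**Lemma 4.** The map $B$ is the identity outside the cells and near their boundaries. On $Q_k$ it is a translate of one of two maps $B_+,B_-$, according as the $p_1$-component of $k$ is even or odd. With actions normalized to vanish outside the cell,
$$\xi_\pm=\pm\tau^2J^{-1}\nabla\chi+O(\tau^3)\ \text{ in }C^3,\qquad S_\pm=\pm\tau^2\chi+O(\tau^3).\tag{7}$$

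*Proof.* Both $\alpha$ and $X$ move points by less than $1/100$. We have $B(x)=x$ in each of the following cases.

- If $\operatorname{dist}(h,\mathbb Z)\ge1/4$, or $v(z_i)=1$ for some $i\ge2$, then $X$ fixes $x$ and $\alpha(x)$.
- If $\operatorname{dist}(q_1,\mathbb Z)\ge1/4$, then $\alpha$ fixes $x$ and $X(x)$.
- If $\operatorname{dist}(p_1,\mathbb Z)\ge1/4$, then $\Xi\circ\alpha=\Xi$ near the orbit, so $\alpha^{-1}X\alpha=\varphi[\tau\Xi\circ\alpha]$ agrees with $X$ at $x$.

This proves the first claim, and periodicity proves the second. On $Q_k$ we have $\tau\Xi\circ\alpha-\tau\Xi=\pm\tau^2\chi(\cdot-k)+O(\tau^3)$ in $C^5$. This gives the expansion of $\xi_\pm$. Integrating (2) gives that of $S_\pm$. ∎

For a sign pattern $c:\mathbb Z^n\to\{\pm1\}$, let $B_c$ act on each $Q_k$ as the translate of $B_{c(k)}$, and as the identity elsewhere. Until Lemma 7, we assume:

**(B$_d$)** The maps $B$ and $B^{-1}$ are realizable at cost $n$, uniformly in $\tau$.

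**Lemma 5.** Assume (B$_d$). Suppose a circuit of size $K\ge n+\log R$ computes $c(k)$ for the cells that meet $W_R$. Then $B_c$ and $B_c^{-1}$ agree on all of $W_R$ with maps realizable at cost $K$.

*Proof.* We construct $g$, with $g^{\pm1}$ realizable, that has two properties:

- It translates each cell $Q_k$ meeting $W_R$ to a cell on which $B$ is a translate of $B_{c(k)}$.
- It sends the remaining points of $W_R$ outside all cells.

Then $B_c^{\pm1}=g^{-1}B^{\pm1}g$ on $W_R$.

*Step 1: collect the cell index in one coordinate.* Let $r$ be the identity plus a 1-periodic cut-off, with $r(s)=\operatorname{round}(s)$ whenever $\operatorname{dist}(s,\mathbb Z)\le\frac12-\frac\gamma2$. Let $\rho'=r$. List the coordinates of $y$ other than $q_1$ as $y_1,\dots,y_{n-1}$. Let $L$ be the least power of two above $2R+2$, put $\delta=\gamma/(2R+2)$, and define
$$g_j=\varphi\Big[\frac{L^j}{2\delta}\big(\rho(y_j+\delta p_1)-\rho(y_j-\delta p_1)\big)\Big].$$
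This is a product of two commuting realizable maps, and it conserves $y_j$ and $p_1$. If $|p_1|\le R+1$ and $\operatorname{dist}(y_j,\mathbb Z)\le\frac12-\gamma$, its only effect is to add $L^j\operatorname{round}(y_j)$ to $q_1$. Since $y_j$ is conserved, a point with $|p_1|\le R+1$ lies in a cell if and only if its image does.

Thus $g'=g_{n-1}\cdots g_1$ translates $Q_k$ to a cell with $q_1$-index $\nu(k)=k_{q_1}+\sum_jL^jk_{y_j}$, from which $k$ can be decoded. For some $l\le\operatorname{poly}(K)$, we have $|q_1|<2^{l-1}-1$ on $g'(W_{R+1})$. There is a bit $\mathsf b(\nu)$, defined for all $|\nu|<2^{l-1}$ and computed by $\operatorname{poly}(K)$ NAND gates, such that
$$(-1)^{k_{p_1}-\mathsf b(\nu(k))}=c(k).$$

*Step 2: run the circuit.* We construct a composition $V$ of $\operatorname{poly}(K)$ profiles with
$$V(\nu+u)=\mathsf b(\nu)\,u\qquad\text{for }|\nu|<2^{l-1},\ |u|\le\tfrac12-\gamma.\tag{8}$$
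All factors except the last change the integer $\nu$ and leave $u$ unchanged. An operation $\nu\mapsto\lambda\nu+P(\nu\bmod2)$ is implemented by the profile $s+(\lambda-1)r(s)$ plus a multiple of a 2-periodic cut-off.

First add $2^{l-1}$. Then, for $j=0,\dots,l-1$, apply
$$\nu\mapsto\tfrac12(\nu-\iota)+\iota\,2^{l-j}16^{j+1},\qquad\iota=\nu\bmod2.$$
The result is $\sum_j2\iota_j16^{j+1}$, where the $\iota_j$ are the binary digits of the shifted input.

From now on, all base-16 digits lie in $\{0,1,2\}$. Let $\Delta$ be a 16-periodic cut-off equal to $1$ on $[-\frac14,\frac54]$ and to $0$ on $[\frac74,\frac94]$. For $j\ge1$, the lower digits and $u$ contribute less than $1/4$ to $s/16^j$. So $\Delta(s/16^j)$ is $0$ if digit $j$ equals $2$, and is $1$ otherwise. Call this number the value of wire $j$.

The first $l$ wires carry the negated input bits. To put the NAND of wires $i,i'$ on an unused wire $j$, apply $s\mapsto s+16^j\Delta(s/16^i)$, and then the same map with $i'$. After running the circuit in this way, add the output bit to digit $0$. Finally apply a 2-periodic cut-off that equals $u$ for odd $\nu$ and $0$ for even $\nu$. This proves (8).

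By Lemma 3, $g=\varphi[V(q_1)]\circ g'$ and its inverse are realizable. The last factor conserves $q_1$. When $\operatorname{dist}(q_1,\mathbb Z)\le\frac12-\gamma$, it subtracts the integer $\mathsf b(\nu)$ from $p_1$. Hence $g$ has both required properties. ∎

### 3.3 Correction across scales

A product of randomly shifted maps $B_c$ cancels the local average of a map near the identity.

**Lemma 6.** Let $R\ge1$, $0<\delta<1$ and $\beta\le(2d)^{-C}$. Let $F$ be an extended map on $W_{R+1}$ with $|S|\le\beta$ and $\|\xi\|_2\le\beta$. Let $\tilde S$ be measurable, with $|\tilde S|\le\beta$ and $|\tilde S-S|\le\delta\beta$.

Then there are $M\le\operatorname{poly}(d,1/\delta,\log R)$, shifts $s_i\in[0,1)^n$ and thresholds $t_i\in[-\beta,\beta]$ with the following property. Put $\tau^2=\beta/M$. Let $c_i(k)=-1$ if $s_i+k\in W_{R+1}$ and $\tilde S(s_i+k)\ge t_i$, and let $c_i(k)=1$ otherwise. Let $\Lambda$ be the product of the maps $B_{c_i}$, translated by $s_i$, for $i=1,\dots,M$. Then $F'=F\circ\Lambda$ satisfies, on $W_R$,
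$$|S'|,|\xi'|\le n\sup|D\xi|+E,\qquad|D\xi'|,|D^2\xi'|\le n\sup|D^2\xi|+E,$$
where $E=\operatorname{poly}(d)\,\beta(\delta+\sqrt\beta)$. All partial products of $\Lambda$ are $O(\beta)$-close to the identity in $C^2$.

*Proof.* Choose the $s_i$ and $t_i$ independently and uniformly, and put
$$U_i=\beta\sum_kc_i(k)\chi(\cdot-s_i-k),\qquad U=\frac1M\sum_iU_i.$$
The summands of $U_i$ have disjoint supports, so $\|U_i\|_4=O(\beta)$. On $W_R$ we have $\mathbb EU_i=-\chi*\tilde S$.

Hoeffding's inequality says that the mean of $M$ independent variables in $[-1,1]$ deviates from its expectation by more than $t$ with probability at most $2\exp(-Mt^2/2)$. Apply it to all partial derivatives of order at most three, on a grid of spacing $\delta/\operatorname{poly}(d)$. The logarithm of the number of grid points is at most $\operatorname{poly}(d,1/\delta,\log R)$. So for some choice of shifts and thresholds,
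$$U=-\chi*S+O(\delta\beta)\quad\text{in }C^3(W_R).$$

By (7), each factor of $\Lambda$ has displacement $O(\beta/M)$ in $C^3$. By (3) and (7), the displacement $\zeta$ and the action $T$ of $\Lambda$ satisfy
$$\zeta=J^{-1}\nabla U+O(\beta^2+M\tau^3)\ \text{ in }C^2,\qquad T=U+O(\beta^2+M\tau^3).$$
Here $M\tau^3\le\beta^{3/2}$. By (2), $\nabla(\chi*S)=J(\chi*\xi)+O(\beta^2)$ in $C^2$, because derivatives can be put on $\chi$. Hence, up to errors bounded by $E$, we have $\zeta=-\chi*\xi$ in $C^2$ and $T=-\chi*S$.

Another application of (3) gives, up to such errors,
$$\xi'=\xi-\chi*\xi\ \text{ in }C^1,\qquad S'=S-\chi*S,\qquad|D^2\xi'|\le2\sup|D^2\xi|.$$
The mean value theorem now bounds $\xi'$ and $D\xi'$. For $S'$, use the evenness of $\chi$ and the estimate
$$|\nabla S(y+w)-\nabla S(y-w)|\le2|w|\sup|D\xi|+\beta^2,$$
which follows from (2). ∎

**Proposition 1.** There is $\mu\ge1/\operatorname{poly}(d)$ with the following property. Let $R\ge1$, and let $F$ be an extended map on $W_{R+1}$ with $|S|\le\mu$ and $\|\xi\|_2\le\mu$. Suppose a circuit of size $K$ computes $\xi$ and $S$ with error $\varepsilon'=(\varepsilon/2d)^C$. Then a word of size $\operatorname{poly}(d,K,\log(R/\varepsilon))$ approximates $F$ within $\varepsilon$ in $C^1(W_R)$.

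*Proof, assuming (B$_d$).*

*Step 1: iteration.* Put
$$\theta=\gamma/16\le\frac1{2n},\qquad\lambda_j=\theta^{2j},\qquad\mu_j=\theta^j\mu.$$
Working *in units $\lambda$* means replacing $\xi$ and $S$ by $\lambda^{-1}\xi(\lambda\,\cdot)$ and $\lambda^{-2}S(\lambda\,\cdot)$. We construct $F_j=F\circ\Lambda_1\circ\dots\circ\Lambda_j$ on the cube of radius $R+\frac12+2^{-j-1}$ so that, in units $\lambda_j$,
$$|S_j|,|\xi_j|\le\theta^{-2}\mu_j,\qquad|D\xi_j|,|D^2\xi_j|\le\mu_j.\tag{9}$$
This holds for $j=0$. In units $\lambda_{j+1}$, it implies
$$|S_j|,|\xi_j|\le\beta_j:=\theta^{-6}\mu_j,\qquad|D\xi_j|\le\mu_j,\qquad|D^2\xi_j|\le\theta^2\mu_j.$$
Apply Lemma 6 in these units, with the function $\tilde S_j$ specified in Step 2. Choose $\delta,\mu\ge1/\operatorname{poly}(d)$ so small that $E\le\theta\mu_j/2$ for every $j$. The resulting bounds are $n\mu_j+E\le\theta^{-2}\mu_{j+1}$ and $n\theta^2\mu_j+E\le\mu_{j+1}$. This is (9) for $j+1$.

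Stop at the first $j_*$ with $\theta^{j_*}\le\varepsilon$. For small $\mu$, the map $\Lambda=\Lambda_1\cdots\Lambda_{j_*}$, its partial products and their inverses are $1/4$-close to the identity in $C^1$. On $W_R$, the difference
$$F-\Lambda^{-1}=\xi_{j_*}\circ\Lambda^{-1}$$
therefore has $C^1$ norm at most $\varepsilon/2$.

The map $\Lambda^{-1}$ is a product of $\operatorname{poly}(d,\log(R/\varepsilon))$ shifted and dilated maps $B_c^{-1}$. By Lemma 5, (R1) and (R2), it remains to compute their signs with circuits of polynomial size.

*Step 2: definition of the signs.* Define $\tilde S_j(y)$ by the following deterministic procedure. Truncate $y$, follow it through the factors of $\Lambda_j,\dots,\Lambda_1$ and then through $F$, and accumulate the action using (3). At each factor, test whether the current point lies in one of its cells. If so, request the sign of that cell and evaluate $B_\pm$ and $S_\pm$, using (B$_d$) and Lemma 2. If not, do nothing. Finally, convert to units $\lambda_{j+1}$ and clip to $[-\beta_j,\beta_j]$.

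Comparisons with the fixed shifts and thresholds can be hard-wired exactly. With polynomially many digits, the error in the original units is at most $3\varepsilon'\le\delta\beta_j\lambda_{j+1}^2$, as required. Apart from the requests, the procedure has polynomial circuit size. It requests only signs of levels at most $j$, so the definition is not circular.

*Step 3: sharing the requests.* Answering each request by a separate recursive call would be too expensive. Suppose we want the sign of a cell of level $j+1$ with center $y$. In each shifted lattice of level at most $j$, call the point nearest to $y$ its *anchor*, with ties broken arbitrarily.

Run the procedure to compute the sign at $y$, or at an anchor, and let $i'$ be the level of that point. Suppose the run reaches a factor of level $i<i'$. Up to negligible rounding, the current point is then within
$$\tfrac12\lambda_{i'}+\sum_{l\ge i}O(\beta_{l-1})\lambda_l<\tfrac12\gamma\lambda_i$$
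of $y$ in the maximum norm. If it lies in a cell, the center of that cell is at distance less than $\lambda_i/2$ from $y$. This center is therefore the anchor.

So we compute the signs of all anchors once, in order of increasing level, and then compute the sign at $y$. Every request concerns a sign that is already known. There is one run per shifted lattice, so the total size is polynomial. ∎

We now remove the assumption. The planar case of Proposition 1 is used to prove it in higher dimensions.

**Lemma 7.** Property (B$_d$) holds for every $d$. Hence so does Proposition 1.

*Proof.* The maps $\alpha^{\pm1}$ are realizable by Lemma 3. Since $0\le Y\le d-1$, we may replace $\Theta$ by its $2d$-periodic extension. Truncate the Fourier series of $\Xi$ in the variables $(h,p_1,Y)$. This gives a sum $\Xi_m$ of $\operatorname{poly}(m)$ terms
$$c\cos\big(\pi j(p_1+\sigma Y)+2\pi lh+b\big),\tag{10}$$
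with $\|\Xi-\Xi_m\|_3\le2^{-m}$. Here $j$ is odd, because $A(s+1)=-A(s)$. Moreover $|\sigma|\le\operatorname{poly}(m)$ and $\sum|cj|\le\operatorname{poly}(d)$.

The terms (10) Poisson commute, so $X_m=\varphi[\tau\Xi_m]$ is exactly the product of their time-$\tau$ flows. By (R3), it suffices to realize $X_m^{-1}\alpha^{\pm1}X_m$ at cost $\operatorname{poly}(m)$.

*The case $d=1$.* Here $Y=0$, and Lemma 3 realizes each flow. This proves (B$_1$), and Proposition 1 for $d=1$.

*The case $d\ge2$.* Let $\tilde r(s)=s-r(s)$, with $r$ as in Lemma 5. Consider $\varphi[-\sigma\tilde r(h)v(z)]$ for one degree of freedom. In the coordinates given by $\Pi$, it rotates circles by explicit angles. The integral in (4) is the signed area between an arc of an orbit and its chord. It is explicit because $\Pi$ preserves $p\,dq$. The map $\Pi^{-1}$ is computed by bisection.

Thus this flow and its action can be evaluated to any number of digits by circuits of polynomial size, and the same holds for shorter times. Divide the flow into $\operatorname{poly}(m)$ equal steps and apply Proposition 1 with $d=1$. This shows that the flow is realizable at cost $\operatorname{poly}(m)$.

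Rename $(h,e,z)$ as $(q_1,-p_1,z_i)$. This identification is symplectic and takes words to words. Composing over $i$, we find that
$$g_\sigma=\varphi[-\sigma\tilde r(q_1)Y]$$
is realizable, and so is $g_\sigma^{-1}=g_{-\sigma}$. The map $g_\sigma$ conserves $h,q_1,Y$ and adds $\sigma\tilde r'(q_1)Y$ to $p_1$. Conjugating $\varphi[\tau c\cos(\pi jp_1+2\pi lh+b)]$ by $g_\sigma$ therefore gives the time-$\tau$ flow of (10), with $Y$ replaced by $\tilde r'(q_1)Y$.

Let $\tilde X$ be the product of these realizable maps. The total motion of $q_1$ under $\tilde X^{\pm1}$ or $X_m^{\pm1}$ is at most $\pi\tau\sum|cj|\le1/100$. Also $\tilde r'=1$ within $1/3$ of $\mathbb Z$. Hence $\tilde X^{\pm1}=X_m^{\pm1}$ wherever $\operatorname{dist}(q_1,\mathbb Z)\le1/4$. Since $\alpha$ is supported where this distance is at most $1/8$,
$$\tilde X^{-1}\alpha^{\pm1}\tilde X=X_m^{-1}\alpha^{\pm1}X_m$$
holds everywhere. The left side is realizable at cost $\operatorname{poly}(m)$. ∎

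### 3.4 Approximation capabilities

Let $\operatorname{net}(\Phi,\varepsilon)$ be the least size of a HénonNet that approximates $\Phi$ within $\varepsilon$ in $C^1(W_N)$.

**Theorem 1 (Size of HénonNets).** Let $N\ge\max(d,2)$. Let $G\in C^3(\mathbb R^{1+2d})$ be supported in $W_N$, with $\|G\|_3\le N$ and $|D_z^2G|\le1/2$. Put $\varepsilon'=(\varepsilon/N)^C$. Then
$$\operatorname{net}(\Phi_G,\varepsilon)\le\operatorname{poly}\big(N,\log(1/\varepsilon),\operatorname{circ}(G,\varepsilon')\big),$$
$$\operatorname{circ}(G,\varepsilon)\le\operatorname{poly}\big(N,\log(1/\varepsilon),\operatorname{net}(\Phi_G,\varepsilon')\big).$$

*Proof.* For $|s|\le1$, let $F_s$ be the extended map generated by $sG$, so that $F_s^{-1}=F_{-s}$. Equation (5) is a contraction. Hence the displacement and the action of $F_s$ have $C^2$ norm at most $\operatorname{poly}(N)$, jointly in $s$ and $x$.

Write $F_1$ as the product of the $M$ maps $F_{(i+1)/M}\circ F_{-i/M}$. Each satisfies
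$$|S|,\|\xi\|_1\le\operatorname{poly}(N)/M,\qquad|D^2\xi|\le\operatorname{poly}(N).$$
First pass to units $\lambda=1/\operatorname{poly}(N)$ in which $|D^2\xi|\le\mu$. Then choose $M=\operatorname{poly}(N)$ so that the other bounds of Proposition 1 hold as well.

Finite differences give $\nabla G$ with error $\operatorname{poly}(N)\sqrt{\varepsilon'}$. Fixed-point iteration in (5), together with (3), then computes each factor and its action with an error of the same form. So Proposition 1 approximates each factor within $\varepsilon/\operatorname{poly}(N)$ on $W_{N+1}$. The partial products preserve $W_N$, and their first two derivatives are at most $\operatorname{poly}(N)$. The errors are therefore amplified only polynomially. Lemma 1 gives the first inequality.

For the second inequality, note that the displacement and the action vanish on the boundary of $W_N$ and outside it. So Lemma 2 computes both $S$ and the $z$-displacement $\xi_z$ from the network. We have $G(h,w)=S(h,z)$, where $z$ solves $z=w-\frac12\xi_z(h,z)$. By (5), $|D_z\xi_z|\le2/3$. Hence $O(\log(N/\varepsilon))$ fixed-point iterations find $z$. ∎

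**Theorem 2 (Non-separable flows).** Let $N\ge2$ and $1\le d,R,T\le N$. Let $H\in C^3([-R-3,R+3]^{2d})$ satisfy $\|H\|_3\le N$ and $|D^2H|\le L$. Let $Z_0$ be the set of initial values whose orbits stay in $[-R,R]^{2d}$ up to time $T$. Then the flow $\Phi(h,z)$ and its first derivatives are approximated within $\varepsilon$ on $[0,T]\times Z_0$ by a single HénonNet of the following size.

1. In general, with $N_1=N\exp(LT)/\varepsilon$, the size is at most
$$\operatorname{poly}\big(N_1,\operatorname{circ}(H,N_1^{-C})\big).$$
2. Suppose $H$ extends holomorphically, with $|H|\le N$, to the complex $1/N$-neighborhood of the cube. Then, with $m=N+\log(1/\varepsilon)$, the size is at most
$$\operatorname{poly}\big(m,\operatorname{circ}(H,2^{-m^C})\big).$$

*Proof.* Rescale $h$ to $[0,1]$ and put $F=\varphi[hTH/M]$. For all $M$ above some $\operatorname{poly}(N)$, this map satisfies the bounds of Proposition 1 on $W_{R+2}$. The $z$-component of $F^M$ is the desired flow.

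By the discrete Gronwall inequality, a $C^1$ error in $F$ is amplified by at most $\operatorname{poly}(N,M)\exp(3LT)$, where we may assume $L\le N$. By Proposition 1 and Lemma 1, it remains to evaluate $F$ and its action (4) accurately enough. We obtain $\nabla H$ by finite differences.

In case 1, the required error is $1/\operatorname{poly}(N_1)$. Euler's method attains it in $\operatorname{poly}(N_1)$ steps.

In case 2, the required error is $2^{-k}$ with $k=\operatorname{poly}(m,\log M)$. By Cauchy's estimates, for $M$ above some $\operatorname{poly}(N)$ the orbits of $hTH/M$ extend to complex times $|t|\le100$, with speed at most one. So interpolation at $O(k)$ Chebyshev nodes in $[0,1]$ approximates the velocity within $2^{-2k}$.

Run Picard iteration with the velocity replaced by its interpolant. The interpolation operator has norm $O(k)$, so the iteration contracts by $1/2$ once $M\ge k\operatorname{poly}(N)$. This can be arranged with $M=\operatorname{poly}(m)$. After $O(k)$ iterations, we have polynomials that approximate the orbit and its velocity well enough to evaluate $F$ and (4). Only real evaluations of $H$ are used. ∎

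### 3.5 Limitations

One might hope that every efficiently computable symplectic map has a small HénonNet. But by Lemma 2, a network also reveals the action, which is an integral of the map. The following argument adapts Friedman's proof that integration is $\#\mathrm P$-hard [19].

**Theorem 3.** There are Hamiltonians $H_m$ on $\mathbb R^2$, with $\|H_m\|_3\le C$, such that:

1. Circuits of size $\operatorname{poly}(m,\log(1/\varepsilon))$ compute their flows on $[0,1]^3$ with error $\varepsilon$.
2. If HénonNets of size polynomial in $m$ approximate these flows within $2^{-7m}$ in $C^1([0,1]^3)$, then $\#\mathrm P\subseteq\mathrm{FP}/\mathrm{poly}$.

*Proof.* For $0\le k<4^m$, read the first $m$ bits of $k$ as a Boolean formula and the last $m$ bits as an assignment. Let $\mathsf b(k)$ be the truth value, taken to be zero for invalid formulas. Let $a_0$ be a cut-off supported in $(0,1)$ with integral one. With $\lambda=4^{-m}$, define $H_m(q)$ by
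$$H_m(0)=0,\qquad H_m'(q)=\lambda^2\sum_k\mathsf b(k)\,a_0(q/\lambda-k).$$
The flow is $(p-hH_m'(q),q)$. At most one summand is nonzero at each $q$, which proves 1.

At $h=1$, the action is $H_m$. Its increment across the block of indices belonging to one formula is $2^{-6m}$ times the number of satisfying assignments. For large $m$, Lemma 2 recovers this integer with circuits of polynomial size. ∎

## 4 Examples

**Polynomial Hamiltonians.** Let $H$ have degree at most four and coefficients bounded by an absolute constant. Part 2 of Theorem 2 gives networks of size $\operatorname{poly}(d,R,T,\log(1/\varepsilon))$. This includes $\frac12p^2+0.4pq+\frac12q^2$, on which the networks of [1] fail. It also includes arbitrarily long chains of the oscillators $\frac12(p^2+1)(q^2+1)$ with quartic coupling, as tested in [14].

**Learned Hamiltonians.** Let $H$ be a $\tanh$ network of fixed depth with $K$ parameters bounded by $K$. It is holomorphic and polynomially bounded on a complex neighborhood of inverse polynomial width. Its flow therefore has HénonNets of size polynomial in $d,K,R,T$ and $\log(1/\varepsilon)$. The exponent depends only on the depth.

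**Finitely smooth Hamiltonians.** Consider a family with $N\le\operatorname{poly}(d)$ and bounded $LT$. Suppose ordinary networks of any depth approximate it with size $\operatorname{poly}(d,1/\varepsilon)$, in the sense of (1). By part 1 of Theorem 2, HénonNets approximate the flows without the curse of dimensionality.

## 5 Conclusions and outlook

Once the step size is an input, HénonNets lose at most a polynomial against every implicit model whose generating function satisfies the bounds of Theorem 1. This holds in all dimensions, in the $C^1$ norm, and without separability. The converse inequality and Theorem 3 identify the generating function as the quantity that governs their size.

These are existence results. The exponents are large and we have not optimized them. The weights need only polynomially many bits, but they may be exponentially large. It remains open whether the overhead can be made nearly linear with moderate weights, and whether training can find such networks.
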